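# A Depth Parameter Sets the Optimal Rate of Adaptive Experiment Design in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiment design over a Markov decision process (MDP), an agent runs $T$ trials, chooses each policy after seeing the earlier trials, and pays a convex function of the average features it has collected. We determine how fast this cost can approach the infinite trials optimum, instance by instance, when the dynamics are known and the objective is quadratic near its optimum. The answer depends on an integer $k$, the *depth*, which linear programming computes. First, when $T$ is known, the optimal high-probability gap is $\tilde\Theta(T^{-1/2})$ at depth zero, $\tilde\Theta(T^{-2+2^{1-k}})$ at finite depth $k\ge1$, and $\tilde O(T^{-2})$ at infinite depth. Second, when the guarantee must hold at all times, the rate at finite depth $k\geq 1$ becomes $\tilde\Theta(T^{-2k/(k+1)})$. Third, the optimal expected gap is always $\Theta(T^{-1})$, $\Theta(T^{-3/2})$ or $O(T^{-7/4})$. It is either $\Theta(T^{-1})$ or $O(T^{-2})$ when the optimal occupancy is unique.

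## 1. Introduction

Many experiments cannot be selected directly. A drone that surveys a habitat, or a protocol that schedules measurements on a patient, selects a policy, and the environment decides which measurements that policy yields. Mutný et al. (2023) formalize such problems as experiment design in a known MDP, where the cost is a convex function of the information accumulated over all trials. Feature matching (Abbeel & Ng, 2004) and maximum entropy exploration (Hazan et al., 2019) have the same form. With infinitely many trials, all of them reduce to convex optimization over expected occupancies (Zahavy et al., 2021).

However, the number of trials is finite, and empirical occupancies fluctuate (Mutti et al., 2023). Santos et al. (2025) quantify the effect for a fixed policy. Under a strongly convex objective, the expected loss from using only $T$ trials is at least a constant times the variance of one trial's occupancy, divided by $T$.

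An adaptive agent is not subject to this bound, since later trials can compensate for earlier ones. Mutný et al. (2023) propose adaptive algorithms, analyze them as Frank–Wolfe methods, and observe much faster convergence than that of a replayed policy. This leaves the basic question open: *what is the best rate that an adaptive agent can reach on a given instance?* To our knowledge, no general result says when the order $1/T$ can be beaten under stochastic dynamics, or by how much.

In this work, we answer the question completely for high-probability guarantees, up to logarithmic factors, and for the leading regimes in expectation. We start from the variance argument of Santos et al. (2025) and apply it only along directions in which later trials cannot steer. Because steering injects new noise, the argument has to be repeated, and the number of repetitions fixes the rate. This gives an infinite ladder of rates between $T^{-1}$ and $T^{-2}$. It also shows that *knowing the number of trials in advance can change the exponent*.

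## 2. Background

**Trials and strategies.** Let $\Pi$ be a finite set of policies. Running $\pi\in\Pi$ for one trial produces a bounded random outcome $X\in\mathbb R^d$, whose law is known and depends only on $\pi$. A *strategy* picks the policy of each trial from the past, possibly at random. A *mixture* is a distribution over policies. We write $\bar X_t$ for the average of the first $t$ outcomes.

**Episodic MDPs.** Our main example is a finite MDP whose states are arranged in layers, one per timestep, with a fixed initial state $s_0$. The outcome is $X=\sum_h\phi(s_h,a_h)$ for a feature map $\phi$. Here $\Pi$ contains all deterministic history-dependent policies, so strategies include every agent, even one that randomizes or reacts within a trial. The infinite-horizon settings of Santos et al. (2025) also fit the model if we let $\Pi$ be the deterministic stationary policies and $X$ the discounted or average empirical occupancy.

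**Objective.** Let $f$ be convex on a compact convex set $\mathcal X$ containing all outcomes. Let $x^*$ minimize $f$ over $\mathcal D=\operatorname{conv}\{\mathbb E_\pi X:\pi\in\Pi\}$. We study the gap to the infinite trials optimum,
$$\Delta_t=f(\bar X_t)-f(x^*).$$

**Assumption 2.1.** There are $g\in\mathbb R^d$ and $c_f,C_f>0$ such that $\langle g,x-x^*\rangle\ge0$ on $\mathcal D$ and, on $\mathcal X$,
$$c_f\|x-x^*\|^2\le f(x)-f(x^*)-\langle g,x-x^*\rangle\le C_f\|x-x^*\|^2 .$$

This holds with $g=\nabla f(x^*)$ if $f$ is bounded and has a continuous positive definite Hessian near $x^*$. It covers D- and A-optimal design with a fixed ridge, quadratic feature matching, and negative entropy when $x^*$ has positive coordinates.

Let $Y=X-x^*$ and $\mu_\pi=\mathbb E_\pi Y$, and fix $B$ with $\|Y\|\le B$. The *mean* of a mixture $\lambda$ is $\sum_\pi\lambda_\pi\mu_\pi$. With $S_t=Y_1+\dots+Y_t$, Assumption 2.1 gives
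$$\frac{\langle g,S_t\rangle}{t}+c_f\frac{\|S_t\|^2}{t^2}\;\le\;\Delta_t\;\le\;\frac{\langle g,S_t\rangle}{t}+C_f\frac{\|S_t\|^2}{t^2}.\tag{1}$$
Throughout, $b,c,C$ are positive constants that depend only on the instance and may change between lines.

**Illustrative problems.** In problem $\mathcal M_{k,m}$, outcomes have $k$ blocks of $m$ coordinates, numbered $0,\dots,k-1$, and $f(x)=\|x\|^2$. Let $\zeta$ be uniform on $\{-1,1\}^m$.

- One policy, of type $k-1$, puts $\zeta$ in block $k-1$.
- For each $j\le k-2$ there are $2m$ policies of type $j$. Each puts $\zeta$ in block $j$ and one signed unit coordinate vector in block $j+1$.

All other entries are zero, so $x^*=g=0$. This is a two-step MDP. In $\mathcal M_{2,1}$, for example, the three policies produce $(0,\zeta)$, $(\zeta,1)$ and $(\zeta,-1)$.

## 3. From Total to Uncorrectable Variance

We first restate the bound of Santos et al. (2025, Theorem 4.2) in our notation.

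**Remark 3.1.** If every trial is drawn from the same zero-mean mixture, then $\mathbb E\Delta_T\ge c_f\,\mathbb E\|Y\|^2/T$.

*Proof.* Take expectations in (1) and use independence. ∎

**Why can adaptivity do better?** In $\mathcal M_{2,1}$, play $(0,\zeta)$ for almost all trials. The second coordinate of $S$ reaches order $\sqrt T$, and about $\sqrt T$ trials of the other two policies cancel it. Those trials leave an error of order $T^{1/4}$ in the first coordinate, which nothing can cancel. The gap is then of order $T^{-3/2}$. We now describe this mechanism in general.

### 3.1 Depth

Given a class $J\subseteq\Pi$, set $J_0=J$ and define, for $j\geq 0$:

- $I_j$, the policies that have positive weight in some zero-mean mixture on $J_j$;
- $L_j=\operatorname{span}\{\mu_\pi:\pi\in I_j\}$, the directions in which these policies can steer;
- $J_{j+1}=\{\pi\in I_j: Y\in L_j\text{ almost surely under }\pi\}$, the policies whose noise they can correct.

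The *depth* of $J$ is the first $j$ with $I_j=\emptyset$, and is $\infty$ if there is none.

Call $\pi$ *flat* if $\langle g,Y\rangle=0$ almost surely under $\pi$. We let $k$ be the depth of the class of flat policies and $\bar k\ge1$ the depth of $\Pi$. The first governs high-probability guarantees and the second governs expectations. They coincide when $g=0$. In $\mathcal M_{k,m}$, the set $I_j$ consists of the types $j,\dots,k-1$, so the depth is $k$.

The next lemma supplies the controls for our upper bounds and the certificates for our lower bounds (proof in Appendix A).

**Lemma 3.2.** *Let $J$ have depth $k$.*

*(a) There is $\rho>0$ such that, for $j<k$, every $u\in L_j$ with $\|u\|\le\rho$ is the mean of a mixture on $I_j$. If $k=\infty$, then $J_{j+1}=I_j$ for some $j$.*

*(b) Let $k<\infty$, and partition $J$ into the layers $\Lambda_j=J_j\setminus J_{j+1}$, $0\le j\le k$. There are vectors $w_j\perp L_j$ such that:*

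- *$\langle w_j,Y\rangle=0$ almost surely under every $\pi\in J_{j+1}$;*
- *under every $\pi\in\Lambda_j$, the variable $\langle w_j,Y\rangle$ has nonnegative mean and is positive with positive probability;*
- *this mean is strictly positive for $\pi\in J_j\setminus I_j$, and hence on all of $\Lambda_k$.*

A *level-$j$ trial with mean $u$* draws its policy from a mixture given by (a). Its *noise* is $Y-u$, which lies in $L_{j-1}$ when $j\ge1$.

### 3.2 Computing the depth

An episodic MDP has a very large number of policies, but there is no need to enumerate them (proof in Appendix A).

**Proposition 3.3.** *In an episodic MDP, given $x^*$ and $g$, polynomially many linear programs of polynomial size yield $k$, $\bar k$, the spaces $L_j$, a valid $\rho$, and a randomized Markovian policy implementing any level-$j$ trial. Each $I_j$ is the set of policies confined to the union of the supports of those optimal occupancies that mixtures on $J_j$ can realize.*

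## 4. Optimal Rates in the Finite Trials Regime

We first treat a known number of trials, then guarantees that hold at all times, and finally the expected gap. For $1\le k<\infty$ define
$$e_k=2-2^{1-k},\qquad a_k=\frac{2k}{k+1},$$
and set $e_0=a_0=1/2$ and $e_\infty=a_\infty=2$. Full proofs are in Appendices B and C.

### 4.1 A known number of trials

**Theorem 4.1.** *For every $T$ and $\delta\in(0,1)$, some strategy guarantees, with probability at least $1-\delta$,*
$$\Delta_T\le C\left(\frac{\log(e/\delta)}{T}\right)^{e_k}.$$
*Conversely, if $k<\infty$, then for all large $T$ every strategy satisfies*
$$\mathbb P\left(\Delta_T\ge c\,T^{-e_k}\right)\ge T^{-b}.$$

*Proof sketch.* For the upper bound, run $k$ batches at levels $k-1,\dots,0$. Each cancels the noise of the previous one and has about the square root of its length. For the lower bound, with polynomial probability every policy in $\Lambda_j$ pushes along $w_j$ by $c\sqrt n$ after $n$ uses, simultaneously for all $n$. Only earlier layers can push back. Hence the number of trials in a layer is at most the square of the final error plus the number in earlier layers, up to a constant. Iterating gives $T\le C(1+\|S_T\|)^{2^k}$. ∎

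The theorem rules out every guarantee of the form $\mathrm{polylog}(T/\delta)\,T^{-e}$ with $e>e_k$. At finite depth $k\geq1$, the optimal exponent needs only $k$ batches. At infinite depth, $T^{-2}$ is the order of ordinary rounding error, as two deterministic outcomes $\pm1$ and an odd $T$ show.

### 4.2 An unknown number of trials

**Theorem 4.2.** *For every $\delta\in(0,1)$, some strategy guarantees, with probability at least $1-\delta$ and simultaneously for all $t\geq1$,*
$$\Delta_t\le C\left(\frac{\log(et/\delta)}{t}\right)^{a_k}.$$
*Conversely, if $k<\infty$, then for all large $T$ every strategy satisfies*
$$\mathbb P\Big(\max_{T\le t\le2T}\Delta_t\ge c\,T^{-a_k}\Big)\ge T^{-b}.$$

*Proof sketch.* To keep $\|S_t\|$ below $\theta$, every $\theta^2$ trials at one level must be followed by about $\theta$ trials at the next. Level $0$ is then used $T/\theta^{k-1}$ times and is never corrected, which forces $T/\theta^{k-1}\lesssim\theta^2$. A nested schedule attains this balance. A quadratic potential along each $w_j$ shows that no strategy improves on it. ∎

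Since $a_k<e_k$ for $2\le k<\infty$, advance knowledge of $T$ is worth a polynomial factor exactly on these instances, among those of finite depth.

### 4.3 The expected gap

Let $G_T$ be the infimum of $\mathbb E\Delta_T$ over strategies. In this subsection, $I_j$ and $L_j$ refer to the class $J=\Pi$. The instance is *strictly complementary* if every $\pi$ with $\langle g,\mu_\pi\rangle=0$ belongs to $I_0$.

**Theorem 4.3.**

*(i) Every instance satisfies $G_T\le C\,T^{-e_{\bar k}}$.*

*(ii) For large $T$, $G_T\ge c\,T^{-e_{\bar k}}$ if $\bar k\in\{1,2\}$, or if $\bar k=3$ and the instance is strictly complementary.*

*(iii) For every $k\geq1$, problem $\mathcal M_{k,3}$ has $G_T=\Theta(T^{-e_k})$. Problem $\mathcal M_{4,1}$ has $G_T=O(T^{-2}\log^2T)$.*

*Proof sketch.* For (i), match the length of each correction to the observed error. For (ii), apply the variance argument to the submartingale $\langle w_0,S_t\rangle$, which limits how often the first layer can be used. For (iii), a random walk in three dimensions stays away from the origin, whereas in one dimension the agent can wait for it to return. ∎

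Thus, adaptivity beats the order $1/T$ if and only if $\bar k\ge2$, and it then reaches at least $T^{-3/2}$. Part (iii) shows that (i) is the best bound in terms of depth. It also shows that (ii) cannot extend to depth four, where two instances have different expected rates.

Next, we identify the part of the variance in Remark 3.1 that survives adaptivity.

**Theorem 4.4.** *Suppose the instance is strictly complementary and*
$$f(x)=f(x^*)+\langle g,x-x^*\rangle+\left(\tfrac12+o(1)\right)\|x-x^*\|_H^2\quad\text{as }x\to x^*,$$
*with $H$ positive definite. Then*
$$\lim_{T\to\infty}T\,G_T=\frac12\min_{\lambda}\sum_\pi\lambda_\pi\,\mathbb E_\pi\!\left[\operatorname{dist}_H(Y,L_0)^2\right],$$
*where $\lambda$ ranges over zero-mean mixtures.*

*Proof sketch.* A final batch of $T^{2/3}$ trials removes the component of $S$ in $L_0$. The orthogonal component is a martingale unless the agent pays a first-order cost. ∎

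The intermediate rates require several optimal occupancies.

**Corollary 4.5.** *In an episodic MDP with a unique optimal occupancy $q^*$, either $G_T=\Theta(T^{-1})$ or $G_T=O(T^{-2})$. If $\phi(s,a)$ is the indicator vector of $(s,a)$, the second case holds if and only if every transition used by $q^*$ is deterministic.*

*Proof.* By Proposition 3.3, each $I_j$ is either empty or the set of policies confined to the support of $q^*$. If $I_1\ne\emptyset$, then $I_1=I_0$ and the sequence is constant. So $\bar k\in\{1,\infty\}$, and Theorem 4.3 applies.

With indicator features, every point of $x^*+L_0$ satisfies the flow equations. The indicator vector of a trajectory satisfies them only if its transitions are deterministic. Hence $I_1=\emptyset$ when $q^*$ uses a stochastic transition. Otherwise every policy in $I_0$ has a deterministic outcome, and $J_1=I_0$. ∎

Table 1 collects the exponents.

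**Table 1.** Optimal $e$ in the rate $T^{-e}$. The last row uses $\bar k$. The entry marked † is an equality under strict complementarity and a lower bound on $e$ otherwise.

| Depth | 0 | 1 | 2 | 3 | $4\le k<\infty$ | $\infty$ |
|---|---|---|---|---|---|---|
| High probability, known $T$ | $1/2$ | $1$ | $3/2$ | $7/4$ | $2-2^{1-k}$ | $\ge2$ |
| High probability, all times | $1/2$ | $1$ | $4/3$ | $3/2$ | $2k/(k+1)$ | $\ge2$ |
| Expectation, known $T$ | – | $1$ | $3/2$ | $7/4$† | $\ge2-2^{1-k}$ | $\ge2$ |

## 5. Related Work

Mutný et al. (2023) introduced the problem we study. They give a high-probability bound of order $T^{-1/2}$ for a replayed policy and a Frank–Wolfe analysis of their adaptive algorithms. Their ridge shrinks with $T$, whereas our objective is fixed. Related design problems appear in Tarbouriech & Lazaric (2019) and Wagenmaker & Jamieson (2022). For bandits with convex objectives and unknown outcome laws, Agrawal & Devanur (2014) obtain rates near $T^{-1/2}$, and Berthet & Perchet (2017) obtain rates near $T^{-1}$ under curvature.

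The rate $T^{-2}$ is classical for deterministic outcomes. It arises in the rounding of designs (Pukelsheim & Rieder, 1992) and in herding (Chen et al., 2010; Bach et al., 2012). Our strategy at infinite depth is the stochastic form of that idea, analyzed with the drift argument of Hajek (1982). Perchet & Mannor (2013) study fast and slow rates for approachability against an adversary.

Some of our tools also have precedents. The definition of depth resembles facial reduction (Borwein & Wolkowicz, 1981), where exponents $2^{-k}$ govern error bounds (Sturm, 2000). Schedules built from iterated square roots are familiar from batched bandits (Perchet et al., 2016). Lemma A.1 is a weak form of the square-root boundary estimates of Breiman (1967).

Mutti et al. (2023) bound the mismatch between finite and infinite trials from above. Santos et al. (2025) bound it from below for a fixed policy, and Santos et al. (2026) study planning for a single trial. Our lower bounds build on the variance argument of Santos et al. (2025), but they hold for all adaptive strategies. The depth, the two ladders of exponents and their matching lower bounds are, to our knowledge, new.

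## 6. Conclusion

We determined the optimal high-probability rate of adaptive experiment design, with and without knowledge of the number of trials, for every instance of finite depth. At infinite depth the gap falls to the order of rounding error. In expectation, we characterized the instances with rates $T^{-1}$ and $T^{-3/2}$ and obtained a dichotomy when the optimal occupancy is unique.

Our results assume known dynamics and a quadratic optimum, and their constants depend on the instance. We did not determine the expected rate at depth three without strict complementarity, or on general instances of finite depth at least four. By Theorem 4.3(iii), the latter needs information beyond the depth.

## Appendix A. Preliminary Results

We use the following consequences of Azuma's inequality. If $M$ is a sum of $n$ martingale differences of norm at most $2B$, then
$$\mathbb P\Big(\|M\|>C_1\sqrt{n\log(e/\delta)}\Big)\le\delta,\qquad \mathbb E\|M\|^p\le C_p\,n^{p/2}.\tag{2}$$

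### A.1 Proof of Lemma 3.2

(a) Averaging zero-mean mixtures gives one with full support on $I_j$. So $0$ lies in the relative interior of $\operatorname{conv}\{\mu_\pi:\pi\in I_j\}$, whose affine hull is $L_j$. The decreasing sequence $(I_j)$ takes finitely many values, so one $\rho$ serves all $j$. If $k=\infty$, then eventually $I_{j+1}=I_j$, which forces $J_{j+1}=I_j$.

(b) Tucker's theorem (1956) gives $\lambda\ge0$ and $w$ such that $\sum_{\pi\in J_j}\lambda_\pi\mu_\pi=0$ and, for every $\pi\in J_j$,
$$\langle w,\mu_\pi\rangle\ge0,\qquad\lambda_\pi+\langle w,\mu_\pi\rangle>0.$$
Pairing $w$ with a zero-mean mixture of full support on $I_j$ shows that $w\perp L_j$. Outside $I_j$ we have $\lambda_\pi=0$, so $\langle w,\mu_\pi\rangle>0$ there. Vectors with these two properties therefore form a nonempty open subset of $L_j^\perp$.

For each $\pi\in I_j\setminus J_{j+1}$, the vectors $w\in L_j^\perp$ with $\langle w,Y\rangle=0$ almost surely form a proper subspace of $L_j^\perp$. Choose $w_j$ in the open set and outside these finitely many subspaces. Under such $\pi$, the variable $\langle w_j,Y\rangle$ is centered and nonzero, so it is positive with positive probability. Under $\pi\in J_{j+1}$ it vanishes, because $Y\in L_j$. ∎

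### A.2 Proof of Proposition 3.3

For a set $U$ of state-action pairs, let $\Pi(U)$ be the policies that almost surely use only pairs in $U$. Their mixtures realize exactly the polytope $Q(U)$ of nonnegative solutions to the flow equations supported in $U$. Each $q\in Q(U)$ is realized by the Markovian policy proportional to $q(s,\cdot)$. Write $\Phi q=\sum_{s,a}q(s,a)\phi(s,a)$.

*From $J_j$ to $I_j$.* Suppose $J_j=\Pi(U)$. Let $U'$ be the union of the supports of all $q\in Q(U)$ with $\Phi q=x^*$, which takes one linear program per pair. Clearly $I_j\subseteq\Pi(U')$. Conversely, take such a $q$ with support $U'$, and let $q_\pi$ be the occupancy of $\pi\in\Pi(U')$. For small $\epsilon>0$ we have $(q-\epsilon q_\pi)/(1-\epsilon)\in Q(U')$, so $\pi\in I_j$. Thus $I_j=\Pi(U')$ and $L_j=\operatorname{span}(\Phi Q(U')-x^*)$.

*From $I_j$ to $J_{j+1}$.* Let $U'$ be the support of some occupancy, and let $L$ be a subspace containing $\mu_\pi$ for all $\pi\in\Pi(U')$. Let $\psi(s)$ be the expected sum of features from $s$ onward under the uniform policy on $U'$, with $\psi=0$ after the last layer.

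The uniform policy reaches every state of $U'$. Changing it to play $a$ at $s$, for $(s,a)\in U'$, moves its mean within $L$. Hence
$$\phi(s,a)+\mathbb E[\psi(s')\mid s,a]\equiv\psi(s)\pmod L .$$
Since also $\psi(s_0)\equiv x^*$, telescoping gives
$$Y\equiv\sum_h\big(\psi(s_{h+1})-\mathbb E[\psi(s_{h+1})\mid s_h,a_h]\big)\pmod L .$$
Martingale increments are orthogonal. So $Y\in L$ almost surely if and only if the policy uses only pairs on whose successors $\psi$ is constant modulo $L$. Taking $L=L_j$ gives $J_{j+1}=\Pi(U'')$ for an explicit set $U''$.

*Initialization.* For $\bar k$, start from all pairs. For $k$, let $U'$ be the union of the supports of occupancies with $\langle g,\Phi q-x^*\rangle=0$. The decomposition above, with $\langle g,\mu_\pi\rangle\geq0$, shows that $\Pi(U')=\{\pi:\langle g,\mu_\pi\rangle=0\}$. The previous step with $L=g^\perp$ then gives the flat policies.

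Each round removes a pair or leaves the sequence constant, so there are polynomially many rounds. A trial with mean $u$ is found by solving $\Phi q=x^*+u$ over $Q(U')$. To get $\rho$, find the largest feasible step along each signed vector of an orthonormal basis of each $L_j$, and divide the smallest by $\sqrt d$. ∎

### A.3 Staying above a square root

**Lemma A.1.** *Let $W_n$ be a sum of $n$ bounded i.i.d. real variables that have nonnegative mean and are positive with positive probability. Then, for $T\ge2$,*
$$\mathbb P(W_n\ge c\sqrt n\ \text{ for all }n\le T)\ge T^{-b}.$$
*If the mean is positive, then $\mathbb P(W_n\ge cn\text{ for all }n)>0$.*

*Proof.* Choose $a>0$ such that a step is at least $a$ with positive probability.

Suppose the mean is $\nu>0$. By the strong law, for some $A$ the event $\inf_n(W_n-\nu n/2)\ge-A$ has positive probability. Require the first $\lceil 2A/a\rceil$ steps to be at least $a$, and the remaining walk to satisfy this event. This proves the second claim, which implies the first.

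Suppose the mean is zero. By Donsker's theorem there are $p>0$ and $n_0$ such that, for $n\ge n_0$,
$$\mathbb P\Big(\min_{i\le n}W_i\ge-\tfrac a2\sqrt n,\ W_n\ge a\sqrt n\Big)\ge p.$$
Require the first $n_0$ steps to be at least $a$. Then require this event for the increments on each block $(n,2n]$, with $n=n_0,2n_0,\dots$. By induction, $W_n\ge a\sqrt n$ at the ends of blocks and $W_i\ge a\sqrt{i/8}$ throughout. At most $\lceil\log_2T\rceil$ independent blocks are needed. ∎

## Appendix B. High-Probability Rates

In this appendix, levels and layers refer to the class of flat policies. If only flat policies are used, then $\langle g,S_t\rangle=0$, and (1) makes $\Delta_t$ comparable to $\|S_t\|^2/t^2$.

For the lower bounds, draw in advance an independent i.i.d. sequence of outcomes for each policy, and let its $n$-th use reveal the $n$-th entry. This does not change the law of the process.

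### B.1 Proof of Theorem 4.1

**Upper bound.** Let $\ell=\log(e/\delta)$ and $r=T/\ell$. Since $\Delta_T$ is bounded, we may assume that $r$ exceeds any given constant.

*Depth $0$.* Replay a zero-mean mixture on $\Pi$. By (1) and (2), $\Delta_T\le Cr^{-1/2}$.

*Finite depth $k\ge1$.* For a large constant $A\geq1$, let
$$n_j=\big\lceil A\ell\,r^{2^{-(k-1-j)}}\big\rceil\quad(0\le j\le k-2),\qquad n_{k-1}=T-\sum_{j\le k-2}n_j>0 .$$
For $j=k-1,\dots,0$, run $n_j$ level-$j$ trials with mean $-v/n_j$, where $v$ is the value of $S$ at the start of the batch. If $\|v\|>\rho n_j$, finish with any flat policy.

After a batch at level $j$, the sum $S$ equals the total noise of that batch, which lies in $L_{j-1}$ if $j\geq1$. By (2), with probability at least $1-\delta$ each such noise has norm at most
$$C\sqrt{n_j\ell}\le C\sqrt{2A}\,\ell\,r^{2^{-(k-j)}} .$$
For $j\ge1$ and $A$ large, this is at most $\rho n_{j-1}$, so every batch is feasible. For $j=0$ it gives $\|S_T\|\le C\ell r^{2^{-k}}$. Hence $\Delta_T\le Cr^{-e_k}$.

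*Infinite depth.* Take $j$ with $J_{j+1}=I_j$. Always play a level-$j$ trial with mean $-\rho S_t/\|S_t\|$, or mean $0$ if $S_t=0$. All outcomes lie in $L_j$, so this is feasible. For $S\neq0$,
$$\|S+Y\|\le\|S\|+\frac{\langle S,Y\rangle}{\|S\|}+\frac{B^2}{2\|S\|}.$$
So $\|S_t\|$ has increments bounded by $B$, and drift at most $-\rho/2$ whenever $\|S_t\|\ge B^2/\rho$. For small $\eta>0$ it follows that
$$\mathbb E\big[e^{\eta\|S_{t+1}\|}\mid\text{past}\big]\le(1-\eta\rho/4)\,e^{\eta\|S_t\|}+C.$$
Therefore
$$\sup_t\mathbb E\,e^{\eta\|S_t\|}\le C,\tag{3}$$
and Markov's inequality gives $\|S_T\|\le C\ell$ with probability at least $1-\delta$.

**Lower bound.** Under a non-flat policy, $\langle g,Y\rangle$ has nonnegative mean and is not almost surely zero. It is thus positive with positive probability. Consider the event that, for all $n\le T$, the first $n$ entries of each policy's sequence have a sum whose inner product

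- with $g$ is at least $c\sqrt n$, if the policy is not flat;
- with $w_j$ is at least $c\sqrt n$, if it lies in $\Lambda_j$ with $j<k$;
- with $w_k$ is at least $cn$, if it lies in $\Lambda_k$.

By Lemmas 3.2 and A.1 and independence, this event has probability at least $T^{-b}$. We work on it.

Let $N'$ count the non-flat trials and $N_j$ the trials in $\Lambda_j$. Then $\langle g,S_T\rangle\ge c\sqrt{N'}$.

If $k=0$, pairing $S_T$ with $w_0$ gives $N_0\le C(\|S_T\|+N')$. Since $N_0+N'=T$, either $\|S_T\|\ge cT$ or $N'\ge cT$. In both cases (1) gives $\Delta_T\ge cT^{-1/2}$.

Let $k\ge1$. If $N'\ge1$, then $\Delta_T\ge c/T\geq cT^{-e_k}$. Otherwise put $D=1+\|S_T\|$. Later layers are orthogonal to $w_j$, so pairing $S_T$ with $w_j$ gives
$$\sqrt{N_j}\le C\Big(D+\sum_{i<j}N_i\Big)\quad(j<k),\qquad N_k\le C\Big(D+\sum_{i<k}N_i\Big).$$
By induction $N_j\le CD^{2^{j+1}}$ for $j<k$, and hence $T\le CD^{2^k}$. For large $T$ this gives $\|S_T\|\ge cT^{2^{-k}}$, and (1) concludes. ∎

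### B.2 Proof of Theorem 4.2

**Upper bound.** For $k\in\{0,\infty\}$, use the strategies of B.1, which ignore $T$, and take a union bound with failure probability $\delta/(2t^2)$ at time $t$.

For $1\le k<\infty$, split time into epochs of lengths $n=1,2,4,\dots$. In an epoch of length $n$, set
$$\ell=\log(en/\delta),\qquad m=\big\lceil(n/\ell)^{1/(k+1)}\big\rceil,\qquad p=\lceil Am\ell\rceil,$$
with $A$ a large constant. Trials are played in blocks of length $p$, and the last block is cut off when the epoch ends. Each level has a register, zero at the start of the epoch, that accumulates the noise of its trials. Blocks are chosen as follows.

- By default, play a block at level $k-1$ with mean zero.
- When a level $j\ge1$ has completed $m$ blocks since its register was last emptied, empty that register. Its content $v$ lies in $L_{j-1}$. Play the next block at level $j-1$ with mean $-v/p$, or with mean zero if $\|v\|>\rho p$.

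The sequence of levels is deterministic. A register at level $j\geq1$ contains the noise of at most $mp$ trials. Each block at level $j-1$ requires $m$ blocks at level $j$, so there are at most $n/m^{k-1}\le m^2\ell$ level-$0$ trials.

Apply (2) to the at most $kn$ register values of the epoch, each with failure probability $\delta/(4kn^2)$. The failure probabilities over all epochs sum to less than $\delta$. On the complement:

- registers at levels $j\ge1$ stay below $C\sqrt{mp\ell}\le Cp/\sqrt A\le\rho p$, so every correction is feasible;
- the register at level $0$ stays below $Cm\ell$.

At any time, the epoch's contribution to $S$ equals the sum of the registers plus the unexecuted part of the current correction. Its norm is thus at most $Cm\ell$, and trivially at most $Bn$. The smaller of these is at most $C\ell^{k/(k+1)}n^{1/(k+1)}$. Summing over the epochs begun by time $t$ gives
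$$\|S_t\|\le C\log(et/\delta)^{k/(k+1)}\,t^{1/(k+1)},$$
and (1) concludes.

**Lower bound.** The case $k=0$ follows from Theorem 4.1, so let $1\le k<\infty$.

First consider a strategy that uses only flat policies. Fix $\theta\ge1$ and put $Z_t=S_{T+t}-S_T$. Let $\tau$ be the first $t$ with $\|Z_t\|>2\theta$, capped at $T$. Let $n_j$ be the expected number of trials in $\Lambda_j$ among trials $T+1,\dots,T+\tau$.

With $h=\|w_j\|(2\theta+B)$, we have $\langle w_j,Z_t\rangle+h\in[0,2h]$ for $t\le\tau$. Consider the potential $(\langle w_j,Z_t\rangle+h)^2$. Its conditional expected increment is

- at least $\mathbb E_\pi\langle w_j,Y\rangle^2\ge c$ on a trial in $\Lambda_j$;
- zero on a trial in a later layer;
- at least $-C\theta$ on a trial in an earlier layer.

Optional stopping gives $n_j\le C\theta^2+C\theta\sum_{i<j}n_i$, so $n_j\le C\theta^{j+2}$ for $j<k$. The linear potential $\langle w_k,Z_t\rangle$ gives $n_k\le C\theta+C\sum_{i<k}n_i$. Thus $\mathbb E\tau\le C\theta^{k+1}$.

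Choose $\theta=cT^{1/(k+1)}$ with $c$ small enough that $\mathbb P(\tau=T)\le1/2$. Then
$$\mathbb P\Big(\max_{T\le t\le2T}\|S_t\|>\theta\Big)\ge\tfrac12.\tag{4}$$

Now take an arbitrary strategy. Its *flat copy* follows it until it first selects a non-flat policy, and plays a fixed flat policy from then on. The copy never reads the sequences of non-flat policies. So the event in (4) for the copy is independent of the event that all those sequences satisfy the condition of B.1 up to $2T$. Both occur with probability at least $T^{-b}$.

On their intersection there are two cases. If a non-flat policy is used by time $2T$, then $\Delta_{2T}\ge c/T$. Otherwise the two strategies agree, and $\Delta_t\ge c\theta^2/T^2$ for some $t\in[T,2T]$. Both bounds are at least $cT^{-a_k}$. ∎

## Appendix C. Expected Rates

Here levels refer to the class $\Pi$, and we write $k$ for $\bar k$. Every strategy has $\mathbb E\langle g,S_T\rangle\ge0$. Equality holds if it uses only $I_0$, because each policy in a zero-mean mixture has $\langle g,\mu_\pi\rangle=0$.

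### C.1 Proof of Theorem 4.3(i)

If $k=\infty$, apply (3) to the class $\Pi$. Otherwise proceed in stages. A stage that starts with $R\ge1$ trials remaining runs $n_{k-1}=\lceil R/2\rceil$ trials at level $k-1$ with mean zero. Then, for $j=k-2,\dots,0$, it runs $n_j=\lceil\|v\|/\rho\rceil$ level-$j$ trials with mean $-v/n_j$, where $v$ is the total noise of the preceding batch. A batch with $v=0$ is empty. The strategy stops after $T$ trials.

For the analysis, complete the last stage with $O$ imaginary trials, and let $S^\circ$ be the resulting sum. Then $\|S_T-S^\circ\|\le BO$. Moreover, $S^\circ$ is the sum of the noises of the level-$0$ batches, which are martingale differences.

Condition on the start of a stage. By (2), $\mathbb E[n_j^p\mid n_{j+1}]\le C_p\,n_{j+1}^{p/2}$. Jensen's inequality then gives
$$(\mathbb E n_j^p)^{1/p}\le C_pR^{2^{-(k-1-j)}}.$$
Since $R$ at least halves between stages,
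$$\mathbb E\|S^\circ\|^2\le C\,\mathbb E\sum_{\text{stages}}n_0\le CT^{2^{1-k}} .$$

The total correction length $V=\sum_{j\le k-2}n_j$ satisfies $\mathbb EV^8\le CR^4$. A stage overruns only if $V>R/2$, and then by at most $V$. Its contribution to $\mathbb EO^2$ is at most $\mathbb EV^8/(R/2)^6\le C/R^2$. The values of $R$ are distinct integers, so $\mathbb EO^2\le C$.

Hence $\mathbb E\|S_T\|^2\le CT^{2^{1-k}}$, and (1) concludes. ∎

### C.2 Proof of Theorem 4.3(ii)

**Lemma C.1.** *If a strategy uses only a class of depth $k\in\{1,2\}$, then $\mathbb E\|S_T\|\ge cT^{2^{-k}}$ for large $T$.*

*Proof.* Let $D=\mathbb E\|S_T\|$, and let $N_j$ count the trials in layer $\Lambda_j$ of this class. We first show that
$$\mathbb P(N_0\ge n)\le CD/\sqrt n\qquad(n\geq1).\tag{5}$$

The process $Z_t=\langle w_0,S_t\rangle$ is a submartingale started at zero. For every stopping time $\tau\le T$, therefore,
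$$\mathbb E|Z_\tau|\le2\mathbb EZ_\tau^+\le2\mathbb EZ_T^+\le CD.$$
Let $h=\sqrt n$. Let $\tau$ be the first time that $|Z_t|>h$ or that $n$ trials in $\Lambda_0$ have been played, capped at $T$. Let $\tilde N$ be the number of such trials up to $\tau$.

Before $\tau$, each trial in $\Lambda_0$ increases $(Z_t+h)^2$ by at least $c$ in conditional expectation, and other trials leave it unchanged. Since $|Z_\tau|\le Ch$,
$$c\,\mathbb E\tilde N\le\mathbb E[Z_\tau^2+2hZ_\tau]\le ChD.$$
Thus $\mathbb P(N_0\ge n)\le\mathbb P(|Z_\tau|>h)+\mathbb E\tilde N/n\le CD/\sqrt n$, which is (5). Summing over $n$ gives $\mathbb EN_0\le CD\sqrt T$.

If $k=1$, pairing with $w_1$ gives $\mathbb EN_1\le C(D+\mathbb EN_0)$. So $T\le CD\sqrt T$, as required.

If $k=2$, assume $D\le T^{1/4}$, since otherwise we are done. Write $N_1=N_1'+N_1''$, where $N_1'$ counts trials in $J_1\setminus I_1$ and $N_1''$ counts trials in $I_1\setminus J_2$. Pairing with $w_1$ and $w_2$ gives
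$$\mathbb EN_1'\le C(D+\mathbb EN_0),\qquad\mathbb EN_2\le C(D+\mathbb EN_0+\mathbb EN_1).$$
Therefore $\mathbb EN_1''\ge cT$ for large $T$.

Let $M$ be the sum of $\langle w_1,Y_t-\mu_{\pi_t}\rangle$ over the trials in $J_1$. Then $\mathbb EM=0$, $cT\le\mathbb EM^2\le CT$ and $\mathbb EM^4\le CT^2$. Hölder's inequality gives $\mathbb EM^+=\frac12\mathbb E|M|\ge c\sqrt T$. The Paley–Zygmund inequality then gives $\mathbb P(M\ge c\sqrt T)\ge c$.

The subtracted means are nonnegative, so $M\le C(\|S_T\|+N_0)$. By Markov's inequality and (5),
$$c\le\mathbb P(\|S_T\|\ge c\sqrt T)+\mathbb P(N_0\ge c\sqrt T)\le CD\,T^{-1/4}.\qquad∎$$

For $k\in\{1,2\}$, the theorem follows from (1) and $\mathbb E\|S_T\|^2\ge(\mathbb E\|S_T\|)^2$.

Let $k=3$ under strict complementarity, and take a strategy with expected gap $G$. By (1), $\mathbb E\|S_T\|^2\le CT^2G$, and the number $N'$ of trials outside $I_0$ has $\mathbb EN'\le CTG$.

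Replace each such trial by a fixed policy of $I_0$, and feed the original strategy a simulated outcome. The new sum $S_T'$ satisfies
$$\mathbb E\|S_T'\|^2\le2\mathbb E\|S_T\|^2+8B^2T\,\mathbb EN'\le CT^2G.$$
Now $\langle w_0,S_t'\rangle$ is a martingale, and its variance grows by at least $c$ on each trial outside $J_1$. The expected number of those trials is therefore at most $CT^2G$.

Replace them in the same way by a fixed policy of $J_1$, a class of depth two. Lemma C.1 gives $cT^{1/4}\le C(T\sqrt G+T^2G)$. Hence $G\ge cT^{-7/4}$ for large $T$. ∎

### C.3 Proof of Theorem 4.3(iii)

**Problem $\mathcal M_{k,3}$.** The upper bound is part (i). For the lower bound, let $W_j$ be the random walk formed by the successive values of $\zeta$ in trials of type $j$. These $k$ walks can be drawn independently in advance. If $N_j$ counts the trials of type $j$ and $N_{-1}=0$, then block $j$ of $S_T$ gives
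$$\|W_j(N_j)\|\le\|S_T\|+N_{j-1}.$$

A centered, finite-range, three-dimensional walk started at distance $R$ ever enters the ball of radius $r\ge1$ with probability at most $Cr/R$ (Lawler & Limic, 2010, Section 6.4). Together with the central limit theorem, this gives $\eta>0$ such that, for all large $m$,
$$\mathbb P\big(\|W_j(n)\|\ge\eta\sqrt m\ \text{ for all }n\ge m\big)\ge\eta.$$

Let $D=\epsilon T^{2^{-k}}$, $m_{-1}=0$ and $m_j=\lceil((D+m_{j-1})/\eta)^2\rceil+1$. With probability at least $\eta^k$, the displayed event holds for every $j$ with $m=m_j$. If in addition $\|S_T\|\le D$, then induction gives $N_j<m_j$ for all $j$. So $T\le CD^{2^k}=C\epsilon^{2^k}T$, which is false for small $\epsilon$. Hence $\mathbb E\|S_T\|^2\ge\eta^kD^2$.

**Problem $\mathcal M_{4,1}$.** Use stages as in C.1. With $R$ trials remaining, do the following.

1. Play type $3$ for $\lceil R/2\rceil$ trials, creating an error $v_3$ in coordinate $3$.
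2. Cancel it with $|v_3|$ trials of type $2$, creating an error $v_2$ in coordinate $2$.
3. Play type $2$ with alternating signs until that error is zero or $\lfloor R/4\rfloor$ trials have passed. Call the remaining error $v_2'$. This step leaves an error of at most $1$ in coordinate $3$.
4. Cancel $v_2'$ with type $1$, creating an error $v_1$. Cancel $v_1$ with type $0$, creating an error $v_0$.

Stages with $R<4$ have bounded length, so let $R\geq4$. We have $\mathbb E|v_2|\le R^{1/4}$. The stopped walk in step 3 keeps its sign, so $\mathbb E|v_2'|=\mathbb E|v_2|$. The reflection principle gives $\mathbb P(v_2'\ne0)\le C\mathbb E|v_2|/\sqrt R\le CR^{-1/4}$. By Cauchy–Schwarz,
$$\mathbb Ev_0^2=\mathbb E|v_1|\le\mathbb E|v_2'|^{1/2}\le\sqrt{\mathbb P(v_2'\ne0)\,\mathbb E|v_2'|}\le C.$$

The total length $V$ of steps 2 and 4 has $\mathbb EV^8\le CR^4$. An overrun requires $V>R/8$ and is at most $V$, so overruns contribute $O(1)$ to the second moment, as in C.1. There are $O(\log T)$ stages, each leaving an error of bounded second moment. Hence $\mathbb E\|S_T\|^2=O(\log^2T)$. ∎

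### C.4 Proof of Theorem 4.4

Use the inner product defined by $H$, and let $P$ project onto the orthogonal complement of $L_0$. Let $\sigma^2$ be the minimum in the statement, and put $\beta(y)=f(x^*+y)-f(x^*)-\langle g,y\rangle$. By convexity and Assumption 2.1, for every $\epsilon>0$ there are $r,C_\epsilon>0$ with
$$\left(\tfrac12-\epsilon\right)\min\{\|y\|^2,r^2\}\le\beta(y)\le\left(\tfrac12+\epsilon\right)\|y\|^2+C_\epsilon\|y\|^4.\tag{6}$$

**Upper bound.** Let $n=\lceil T^{2/3}\rceil$, and replay a minimizing mixture for $T-n$ trials. Then play $n$ level-$0$ trials with mean $-(S_{T-n}-PS_{T-n})/n$, or with mean zero if that is infeasible. By (2), infeasibility has probability at most $Ce^{-cT^{1/3}}$.

Otherwise, $S_T$ equals $PS_{T-n}$ plus the noise of the last batch. So $\mathbb E\|S_T\|^2=\sigma^2T+o(T)$ and $\mathbb E\|S_T\|^4=O(T^2)$. The linear term has mean zero, and (6) gives $\limsup TG_T\le\sigma^2/2$.

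**Lower bound.** It suffices to consider strategies with $\mathbb E\Delta_T=O(1/T)$. By (1) and strict complementarity, the number $N'$ of trials outside $I_0$ has $\mathbb EN'=O(1)$, and $\mathbb E\|S_T\|^2=O(T)$. Thus every limit point of the expected policy frequencies is a zero-mean mixture.

Let $M$ be the sum of $PY_t$ over the trials in $I_0$. It is a sum of martingale differences, with $\mathbb E\|M\|^2\ge\sigma^2T-o(T)$ and $\mathbb E\|M\|^4=O(T^2)$. Also, $\|S_T\|\ge\|M\|-CN'$.

The event $\{N'\le T^{1/4},\ \|M\|\le T^{3/4}\}$ has probability tending to one, and $\|M\|^2/T$ is uniformly integrable. Applying (6) on this event gives $\liminf T\,\mathbb E\beta(S_T/T)\ge(\frac12-\epsilon)\sigma^2$. Since $\mathbb E\langle g,S_T\rangle\ge0$ and $\epsilon$ is arbitrary, the result follows. ∎
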